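\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LL}{\mathrm{L}_2}
\newcommand{\HH}{\mathrm{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Favard theorem for differentiation matrices\\ with zero Dirichlet boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Favard's theorem identifies the matrices that represent multiplication by the variable in a system of orthonormal polynomials. We answer the corresponding question for differentiation on a bounded interval with zero Dirichlet boundary conditions. A skew-Hermitian matrix $\cD$ with square-summable columns is the differentiation matrix of such an orthonormal system, not required to be complete, if and only if $\cD X-X\cD\geq I$ has a bounded Hermitian solution $X$. The functions are vector-valued in general. They can be taken scalar when the off-diagonal blocks of $\cD$ have bounded rank, in particular when $\cD$ is banded.

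For irreducible tridiagonal $\cD$, the case of T-systems, the criterion is explicit. If $\kappa$ is the norm of the matrix of averaged Wronskians of the associated orthonormal polynomials, the least possible length of the interval lies between $\kappa$ and $30\kappa$. This determines all outputs of the differential Lanczos algorithm on compactly supported seeds. It also characterises the Taylor coefficients at the origin of smooth, compactly supported, positive definite functions, and the exact sequences of $\LL$ norms of derivatives of bump functions.
\end{abstract}

\section{Introduction}

\subsection{Differentiation matrices and boundary conditions}

A spectral method for a time-dependent PDE sees the space derivative through a matrix. If the solution is expanded in an orthonormal system $\Phi=\{\varphi_n\}_{n\in\mathbb{Z}_+}$, this {\em differentiation matrix\/} is defined by
\begin{equation}\label{eq:D}
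  \varphi_m'=\sum_{n=0}^\infty \cD_{n,m}\varphi_n,\qquad m\in\mathbb{Z}_+ .
\end{equation}
A skew-Hermitian $\cD$ gives stable discretisations, and a sparse or otherwise structured $\cD$ gives cheap ones. The {\em T-systems\/} of Iserles \& Webb (2019, 2026) have both features:
\begin{equation}\label{eq:T}
  \varphi_n'=-b_{n-1}\varphi_{n-1}+\ii c_n\varphi_n+b_n\varphi_{n+1},\qquad b_n>0,\quad c_n\in\RR,\quad b_{-1}=0 .
\end{equation}

Which matrices occur depends on the boundary conditions. By Favard's theorem the coefficients in \eqref{eq:T} define a family of orthogonal polynomials. An absolutely continuous orthogonality measure then gives a T-system on the real line, and a measure on a lattice gives a periodic one.

No such description has been available for zero Dirichlet conditions on a bounded interval. Iserles \& Webb (2026, Subsection~2.5 and Example~4) obtain these systems by running their differential Lanczos algorithm on a bump function. This takes a function to a matrix, but does not say which matrices are reached. The same question arises for wider bands, and for semiseparable matrices such as those of Iserles (2023). We therefore ask: {\em given a matrix, does it come from an orthonormal system with zero Dirichlet conditions on a bounded interval, and how long must the interval be?}

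\subsection{The criterion}

One necessary condition is immediate. On a bounded interval, multiplication by $x$ is bounded and its commutator with differentiation is the identity. Our main result, Theorem~\ref{thm:main}, says that nothing else is needed. If $\cD$ is skew-Hermitian with square-summable columns, any bounded Hermitian solution of $\cD X-X\cD\geq I$ produces a system of vector-valued functions on an interval of length $60\|X\|$. If $\cD$ has half-bandwidth $r$, or more generally off-diagonal rank at most $r$, an interval $r$ times longer carries a scalar system.

For \eqref{eq:T} a suitable $X$ can be written down, and the least length is determined up to a factor $30$ by a single matrix norm (Theorem~\ref{thm:T}). The same holds for every finite section, uniformly in its size. This identifies, up to that factor, the smallest Dirichlet box in which the first $N$ relations \eqref{eq:T} of a free-space T-system can be reproduced exactly.

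These are existence theorems, and we do not require $\Phi$ to be complete. In the tridiagonal case it cannot be: the Fourier transform of a bump function has a complex zero, so some exponential is orthogonal to all its derivatives.

\subsection{Earlier work}

In the tridiagonal case our question is a moment problem: which sequences are the moments of a density with compactly supported Fourier transform? By Krein's logarithmic condition such a sequence is indeterminate (Akhiezer 1965). We shall see that indeterminacy is not sufficient. The Denjoy--Carleman theorem (H\"ormander 1990, Section~1.3) describes the sequences that {\em majorise\/} the norms of the derivatives of a bump function. Corollary~\ref{cor:moments} describes those that {\em equal\/} the $\LL$ norms.

In operator language, we ask when a symmetric operator is a restriction of the momentum of a particle in a box. Martin \& Kempf (2009) studied a consequence of this property, a positive lower bound on the uncertainty, and related it to eigenvalue spacing. Garcia, Martin \& Ross (2016) expressed orderings between operators through multipliers of function spaces. Fricain, Hartmann \& Ross (2018) gave a test for a given function to multiply one model space into another. Our task is to decide whether an {\em isometric\/} multiplier exists, and we are not aware of an earlier criterion for this in the present setting. Structure theorems for the commutation relation, such as those of J{\o}rgensen \& Muhly (1980), assume that $\ee^{\ii tX}$ preserves the domain of the symmetric operator. We assume only an inequality between quadratic forms.

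The proof draws on three classical ideas: positive commutators (Kato 1968), the translation representation of a decaying semigroup (Lax \& Phillips 1967), and the principle that stabilisability in both time directions implies exact controllability (Russell 1978). These yield compactly supported functions that are only approximately orthonormal. A convexity argument then makes orthonormality exact without enlarging the support.

Section~2 proves the general theorem. Section~3 specialises it to T-systems, derives the consequences for moments and recurrence coefficients, and ends with examples.

\section{On Dirichlet realisations}

\subsection{The main theorem}

Throughout, scalars are complex, inner products are linear in the first argument, and $\hat u(\xi)=\int u(x)\ee^{-\ii\xi x}\dd x$. Functions on an interval are extended by zero. Let $\cD=(\cD_{m,n})_{m,n\in\mathbb{Z}_+}$ be skew-Hermitian with square-summable columns.

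\begin{definition}
A {\em realisation\/} of $\cD$ on a bounded interval $J$, with values in a Hilbert space $\cK$, is a sequence $\varphi_n\in\HH^1_0(J;\cK)$ that is orthonormal in $\LL(J;\cK)$ and obeys \eqref{eq:D}, with convergence in $\LL$. It is {\em scalar\/} if $\cK=\mathbb{C}$.
\end{definition}

We understand $\cD X-X\cD\geq I$ to mean
\begin{equation}\label{eq:comm}
  -2\re\langle X\cD u,u\rangle\geq\|u\|^2\qquad\text{for all finitely supported }u\in\ell_2 .
\end{equation}
Let $a(\cD)$ be the infimum of $\|X\|$ over bounded Hermitian operators obeying \eqref{eq:comm}, with $a(\cD)=\infty$ if there are none. A finite infimum is attained, by weak compactness, and is therefore positive. Let also
\[
  r(\cD)=\sup_{n\geq1}\ \operatorname{rank}\,(\cD_{i,j})_{i\geq n,\ j<n}.
\]
This is at most the half-bandwidth of $\cD$, and it is finite for semiseparable matrices.

\begin{theorem}\label{thm:main}
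Let $\cD$ be skew-Hermitian with square-summable columns.
\begin{enumerate}
\item[(i)] If $\cD$ has a realisation on an interval of length $L$, then $L\geq2a(\cD)$.
\item[(ii)] If $a(\cD)<\infty$, then $\cD$ has a realisation on an interval of length $60\,a(\cD)$, with $\dim\cK\leq r(\cD)$.
\item[(iii)] If $a(\cD)<\infty$ and $r(\cD)<\infty$, then $\cD$ has a scalar realisation on an interval of length $60\,r(\cD)a(\cD)$.
\end{enumerate}
\end{theorem}

The work lies in a finite-dimensional statement whose constants do not depend on the dimension. In Subsections~2.2--2.4, $\cH$ is a finite-dimensional Hilbert space, $\cE\subseteq\cH$ is a subspace, and $D:\cE\to\cH$ is linear with $\re\langle Du,u\rangle=0$. For a Hermitian operator $M$ on $\cH$ define the quadratic form
\[
  \delta M[u]=-2\re\langle MDu,u\rangle,\qquad u\in\cE .
\]
Statements such as $\delta M=F$ and $\delta M\geq I$ compare quadratic forms on $\cE$ only.

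An {\em intertwiner\/} is a linear map $V:\cH\to\LL(\RR;\cK)$, with $\dim\cK<\infty$, such that
\[
  Vu\in\HH^1(\RR;\cK)\quad\text{and}\quad (Vu)'=VDu,\qquad u\in\cE .
\]
It is {\em supported in\/} $J$ if every $Vu$ vanishes outside $J$. Integration by parts shows that $\delta(V^*V)=0$. We seek a compactly supported intertwiner with $V^*V=I$.

\subsection{Extensions {\em via\/} the Lyapunov equation}

\begin{lemma}\label{lem:lyap}
Let $G$ and $F$ be Hermitian on $\cH$, with $0<G\leq\gamma I$, $F\geq I$ and $\delta G=F$. Then $D$ extends to an operator $A$ on $\cH$ such that
\begin{equation}\label{eq:lyap}
  \int_x^\infty \ee^{sA^*}F\ee^{sA}\dd s=\ee^{xA^*}G\ee^{xA}\leq\ee^{-x/\gamma}G,\qquad x\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
The map $B=GD+\frac12F:\cE\to\cH$ satisfies $\re\langle Bu,u\rangle=0$. Its compression to $\cE$ is thus skew-Hermitian, so $B$ extends to a skew-Hermitian operator on $\cH$, which we also call $B$. Put $A=G^{-1}(B-\frac12F)$. Then $A$ extends $D$ and $GA+A^*G=-F$. For $v(x)=\ee^{xA}u$ it follows that
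\[
  \frac{\mathrm{d}}{\mathrm{d}x}\langle Gv,v\rangle=-\langle Fv,v\rangle\leq-\gamma^{-1}\langle Gv,v\rangle ,
\]
which gives both parts of \eqref{eq:lyap}.
\end{proof}

A first consequence is that the commutator inequality can be made an equality at no cost.

\begin{lemma}\label{lem:eq}
If $X$ is Hermitian, $\delta X\geq I$ and $\|X\|\leq a$, there is a Hermitian $\tilde X$ with $\delta\tilde X=I$ and $\|\tilde X\|\leq a$.
\end{lemma}

\begin{proof}
Let $a'>a$ and $G=a'I+X$. Let $F$ be block diagonal, representing $\delta X$ on $\cE$ and equal to the identity on $\cE^\perp$. With $A$ from Lemma~\ref{lem:lyap}, set $Y=\int_0^\infty\ee^{sA^*}\ee^{sA}\dd s$. Then $0\leq Y\leq G\leq2a'I$ and $YA+A^*Y=-I$. Hence $\delta(Y-a'I)=I$ and $\|Y-a'I\|\leq a'$. Let $a'\downarrow a$ and pass to a convergent subsequence.
\end{proof}

\subsection{From the real line to an interval}

\begin{proposition}\label{prop:finite}
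If $X$ is Hermitian, $\delta X\geq I$ and $\|X\|\leq a$, where $a>0$, there is an isometric intertwiner supported in $[-30a,30a]$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:eq} we may assume that $\delta X=I$. Replacing $D$ by $4aD$ and $X$ by $X/(4a)$, and rescaling $x$, we may also assume that $a=\frac14$. Put $T=\frac{15}2$.

Let $\mathcal N$ be the real space of Hermitian $M$ with $\delta M=0$, equipped with the operator norm. It contains $I$. Let $\mathcal C\subseteq\mathcal N$ consist of the operators $V^*V$, where $V$ is an intertwiner supported in $[-T,T]$. Multiples and direct sums of intertwiners are intertwiners, so $\mathcal C$ is convex. We must show that $I\in\mathcal C$.

\medskip\noindent{\em Step 1: the real line.} Fix any $M\in\mathcal N$ with $\|M-I\|\leq\frac25$ and put $G_\pm=\frac12M\pm X$. Then
\[
  \tfrac1{20}I\leq G_\pm\leq\tfrac{19}{20}I,\qquad \delta G_\pm=\pm I,\qquad G_++G_-=M .
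\]
Apply Lemma~\ref{lem:lyap} with $F=I$ to the pairs $(D,G_+)$ and $(-D,G_-)$. We obtain matrix exponentials $P(x)$ and $Q(x)$ such that
\begin{equation}\label{eq:PQ}
  P'(x)u=P(x)Du,\qquad Q'(x)u=-Q(x)Du,\qquad u\in\cE,
\end{equation}
while $\int_0^\infty P^*P\dd x=G_+$ and $\int_0^\infty Q^*Q\dd x=G_-$. Define $Vu(x)=P(x)u$ and $Vu(-x)=Q(x)u$ for $x\geq0$. The two definitions agree at the origin, so $V$ is an intertwiner, and $V^*V=M$.

Since $\ee^{-20T/19}<\frac1{2500}$, inequality \eqref{eq:lyap} gives
\begin{equation}\label{eq:small}
  \int_T^\infty\|P(x)u\|^2\dd x\leq\frac{\|u\|^2}{2500},\qquad
  \|P(T)\|\leq\sqrt{\frac{19}{2500}}<\frac1{11}=:\theta ,
\end{equation}
and the same bounds hold for $Q$.

\medskip\noindent{\em Step 2: cancelling the tails.} For $0\leq x\leq T$ set
\begin{align*}
  \tilde P(x)&=[I-P(T)Q(T)]^{-1}\,[P(x)-P(T)Q(T-x)],\\
  \tilde Q(x)&=[I-Q(T)P(T)]^{-1}\,[Q(x)-Q(T)P(T-x)] .
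\end{align*}
Both equal $I$ at $x=0$ and vanish at $x=T$. They also obey \eqref{eq:PQ}, because the constant factors act on the left. Extending them by zero and using them in place of $P$ and $Q$, we obtain an intertwiner $\tilde V$ supported in $[-T,T]$.

On $[0,T]$ we have
\[
  \tilde P(x)-P(x)=[I-P(T)Q(T)]^{-1}\,[P(T)Q(T)P(x)-P(T)Q(T-x)] .
\]
The functions $Pu$ and $Qu$ have norm at most $\|u\|$ in $\LL(0,\infty)$. Therefore the norm of $(\tilde P-P)u$ in $\LL(0,T)$ is at most
\[
  \frac{\theta^2+\theta}{1-\theta^2}\,\|u\|=\frac{\|u\|}{10}.
\]
The same is true for $\tilde Q-Q$. Together with \eqref{eq:small}, this yields $\|\tilde V-V\|^2\leq2(\frac1{100}+\frac1{2500})<0.15^2$. Since $\|V\|^2=\|M\|\leq\frac75<1.2^2$,
\begin{equation}\label{eq:near}
  \|\tilde V^*\tilde V-M\|\leq0.15\,(2.4+0.15)<0.39 .
\end{equation}

\medskip\noindent{\em Step 3: exact orthonormality.} Suppose that $I\notin\mathcal C$. As $\mathcal C$ is a nonempty convex subset of a finite-dimensional space, there is a real linear functional $\lambda$ on $\mathcal N$, of norm one, with $\lambda(C)\leq\lambda(I)$ for all $C\in\mathcal C$. Choose $E\in\mathcal N$ with $\|E\|=\lambda(E)=1$, and apply Steps~1 and~2 to $M=I+\frac25E$. By \eqref{eq:near},
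\[
  \lambda(\tilde V^*\tilde V)>\lambda(I)+0.4-0.39>\lambda(I).
\]
This is a contradiction, because $\tilde V^*\tilde V\in\mathcal C$.
\end{proof}

\subsection{The number of components}

The direct sums implicit in Step~3 may produce a large space $\cK$. Its dimension can be reduced without changing the interval.

\begin{lemma}\label{lem:mult}
In Proposition~\ref{prop:finite} one can take $\dim\cK\leq k$, where $k=\dim\cH-\dim\cE$.
\end{lemma}

\begin{proof}
Translate the intertwiner $V$ so that it is supported in $[0,L]$. Let $S_t$, $t\geq0$, denote translation to the right on the half-line, and let $\mathcal M\subseteq\LL(0,\infty;\cK)$ be the closed span of all the functions $S_tVu$. This subspace is invariant under every $S_t$. By the Beurling--Lax theorem (Lax 1959), it is the range of an isometry
\[
  U:\LL(0,\infty;\mathcal F)\to\LL(0,\infty;\cK)
\]
that commutes with every $S_t$ and acts on Fourier transforms as multiplication by isometries $\Theta(\xi):\mathcal F\to\cK$.

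Put $W=U^*V$, so that $V=UW$ and $W$ is isometric. Cancelling $\Theta(\xi)$ in the identity $\ii\xi\widehat{Vu}=\widehat{VDu}$, $u\in\cE$, shows that $W$ is an intertwiner. It is supported in $[0,L]$, because $S_L^*W=U^*S_L^*V=0$.

The functions $S_tWu$ span a dense subspace of $\LL(0,\infty;\mathcal F)$. Hence $u\mapsto\widehat{Wu}(\xi)$ maps $\cH$ onto $\mathcal F$ for almost every $\xi$. This map annihilates $(D-\ii\xi)\cE$, which has codimension $k$ for all but finitely many $\xi$. Thus $\dim\mathcal F\leq k$.
\end{proof}

\subsection{Infinite matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Centre the interval at the origin and let $V:\ell_2\to\LL$ be the isometry that takes the $n$th coordinate vector $e_n$ to $\varphi_n$. The operator $X=V^*xV$ has norm at most $L/2$. For finitely supported $u$,
\[
  -2\re\langle X\cD u,u\rangle=-\int x\,\frac{\mathrm d}{\mathrm dx}\|Vu(x)\|_{\cK}^2\dd x=\|u\|^2 .
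\]

(ii) Let $X$ attain $a=a(\cD)$, and let $J=[-30a,30a]$. Put $\cE_n=\operatorname{span}\{e_0,\ldots,e_{n-1}\}$ and $\cH_n=\cE_n+\cD\cE_n$, so that $\dim\cH_n-\dim\cE_n\leq r(\cD)$. The compression of $X$ to $\cH_n$ satisfies the hypothesis of Proposition~\ref{prop:finite}. By Lemma~\ref{lem:mult} there is an isometric intertwiner $V_n$, supported in $J$, with at most $r(\cD)$ components.

For $j<n$ write $\varphi_j^n=V_ne_j$. Its derivative has norm $d_j=\|\cD e_j\|$, independently of $n$. For fixed $i$ and $j$, the kernels $\langle\varphi^n_i(x),\varphi^n_j(y)\rangle$ are therefore uniformly bounded and equicontinuous, and they vanish outside $J\times J$. Along a diagonal subsequence they converge uniformly for every $i,j$. The limit is a positive semidefinite kernel on $\mathbb{Z}_+\times\RR$ whose finite sections have rank at most $r(\cD)$. It consequently has the form $\langle\varphi_i(x),\varphi_j(y)\rangle_{\cK}$, with $\dim\cK\leq r(\cD)$. The functions $\varphi_j$ are continuous, supported in $J$ and orthonormal.

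It remains to differentiate them. Let $\Delta_tf=[f(\,\cdot+t)-f]/t$. For $i,j<n$ we have, in $\LL$,
\[
  \|\Delta_t\varphi_j^n\|\leq d_j,\qquad
  |\langle\Delta_t\varphi_j^n,\varphi_i^n\rangle-\cD_{i,j}|\leq|t|\,d_id_j .
\]
The second bound holds because the difference is the average of $\langle(\varphi_j^n)',\varphi_i^n(\,\cdot-s)-\varphi_i^n\rangle$ over $s$ between $0$ and $t$. Both left-hand sides are determined by integrals of the kernels, so the bounds pass to the limit. The first gives $\varphi_j\in\HH^1(\RR;\cK)$ and $\|\varphi_j'\|\leq d_j$. The second gives $\langle\varphi_j',\varphi_i\rangle=\cD_{i,j}$. Since $\sum_i|\cD_{i,j}|^2=d_j^2$, Bessel's inequality is an equality, and \eqref{eq:D} follows.

(iii) Place the components of the realisation from (ii) on consecutive intervals of length $60a$. Each component vanishes at both ends of its interval, so the resulting scalar functions form a realisation.
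\end{proof}

Every closed, densely defined symmetric operator on an infinite-dimensional separable Hilbert space has a core spanned by an orthonormal basis. Applying Theorem~\ref{thm:main} in such a basis and taking closures gives the following.

\begin{corollary}
A closed, densely defined symmetric operator $S$ on an infinite-dimensional separable Hilbert space is unitarily equivalent to a restriction of $-\ii\,\mathrm d/\mathrm dx$ on $\HH_0^1(J;\cK)$, for some bounded interval $J$ and Hilbert space $\cK$, if and only if some bounded Hermitian $X$ satisfies $2\im\langle XSu,u\rangle\geq\|u\|^2$ on the domain of $S$.
\end{corollary}

\section{T-systems on a bounded interval}

\subsection{The criterion {\em via\/} orthogonal polynomials}

Given the coefficients in \eqref{eq:T}, define polynomials by $p_{-1}=0$, $p_0=1$ and
\begin{equation}\label{eq:rec}
  \xi p_n(\xi)=b_{n-1}p_{n-1}(\xi)+c_np_n(\xi)+b_np_{n+1}(\xi).
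\end{equation}
By Favard's theorem there is a unique linear functional $\cL$ on polynomials with $\cL[p_mp_n]=\delta_{m,n}$. We equip polynomials with the inner product $\langle f,g\rangle=\cL[f\bar g]$, where $\bar g$ has the conjugate coefficients. Set
\[
  \Omega_{m,n}=\cL[p_m'p_n-p_mp_n'],\qquad
  \kappa_N=\big\|(\Omega_{m,n})_{m,n=0}^N\big\|,\qquad
  \kappa=\kappa_\infty=\sup_N\kappa_N .
\]
The entries of $\Omega$ are, up to sign, the coefficients of $p_m'$ in the basis $p_0,\ldots,p_{m-1}$. They can be computed from \eqref{eq:rec} without knowing any orthogonality measure.

For $1\leq N\leq\infty$, let $L_N$ be the infimum of the lengths of bounded intervals $J$ that carry orthonormal scalar functions $\varphi_n$, $0\leq n<N+1$, such that $\varphi_n\in\HH_0^1(J)$ and \eqref{eq:T} holds for all $n<N$. If there is no such interval, $L_N=\infty$.

\begin{theorem}\label{thm:T}
For all coefficients $b_n>0$, $c_n\in\RR$ and all $1\leq N\leq\infty$,
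\[
  \kappa_N\leq L_N\leq30\,\kappa_N ,
\]
and an interval of length $30\kappa_N$ carries such functions whenever $\kappa_N<\infty$. In particular, the coefficients are produced by the differential Lanczos algorithm in $\LL(\RR)$ from some smooth, compactly supported seed if and only if $\kappa<\infty$.
\end{theorem}

\begin{proof}
Identify $e_n$ with $\ii^np_n$. By \eqref{eq:rec}, $\cD$ becomes multiplication by $\ii\xi$. Define a Hermitian form on polynomials by
\begin{equation}\label{eq:X}
  \langle Xf,g\rangle=\frac\ii2\,\cL[f'\bar g-f\bar g'] .
\end{equation}
Its norm on polynomials of degree at most $N$ is $\kappa_N/2$. Since $f'\bar f-f\bar f'$ is purely imaginary on $\RR$,
\[
  -2\re\langle X(\ii\xi f),f\rangle=\re\cL\big[|f|^2+\xi(f'\bar f-f\bar f')\big]=\|f\|^2 .
\]
For finite $N$ the upper bound follows from Proposition~\ref{prop:finite} and Lemma~\ref{lem:mult}, where $\cH$ and $\cE$ consist of the polynomials of degree at most $N$ and $N-1$, so that $k=1$. For $N=\infty$ it follows from Theorem~\ref{thm:main}, since $r(\cD)=1$.

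Conversely, suppose that the functions exist on $[-L/2,L/2]$, and let $V$ take $\ii^np_n$ to $\varphi_n$. Transforming \eqref{eq:T} gives $\widehat{Vf}=f\hat\varphi_0$ for $\deg f\leq N$. Multiplication by $x$ becomes $\ii\,\mathrm d/\mathrm d\xi$, so Plancherel's theorem yields
\[
  \int x\,|Vf|^2\dd x=\langle Xf,f\rangle+\frac1{2\pi}\int|f|^2\re\big(\ii\hat\varphi_0'\overline{\hat\varphi_0}\big)\dd\xi .
\]
Replacing $f$ by $\bar f$ reverses the sign of the first term on the right, and leaves both the second term and $\|f\|$ unchanged. Subtracting the two identities, we find $2|\langle Xf,f\rangle|\leq L\|f\|^2$, that is, $\kappa_N\leq L$.

Finally, for $N=\infty$ all derivatives of $\varphi_0$ belong to $\HH^1(\RR)$, so $\varphi_0$ is a smooth, compactly supported seed. The differential Lanczos algorithm orthonormalises its derivatives and hence recovers $\Phi$ and \eqref{eq:T}. Conversely, any such seed generates a realisation on an interval containing its support.
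\end{proof}

The number $30$ cannot be replaced by one smaller than $\pi$. Indeed $\kappa_1=1/b_0$, while the Poincar\'e inequality for $\ee^{-\ii c_0x}\varphi_0$ gives $L_1\geq\pi/b_0$.

\subsection{Moments and bump functions}

Call a real sequence $\{m_k\}_{k\in\mathbb{Z}_+}$ with $m_0=1$ {\em admissible\/} if the functional $\cL[\xi^k]=m_k$ is positive definite and its orthonormal polynomials have $\kappa<\infty$.

\begin{corollary}\label{cor:moments}
\begin{enumerate}
\item[(i)] A real sequence with $m_0=1$ is admissible if and only if there is a positive definite function $\chi\in\mathrm{C}_c^\infty(\RR)$ with $\chi^{(k)}(0)=\ii^km_k$ for all $k$. One can have $\operatorname{supp}\chi\subseteq[-L,L]$ with $L=30\kappa$, but not with $L<\kappa$.
\item[(ii)] Given positive numbers $M_k$ with $M_0=1$, there is a complex-valued $g\in\mathrm{C}_c^\infty(\RR)$ with $\|g^{(k)}\|_{\LL}=M_k$ for all $k$ if and only if the sequence $m_{2k}=M_k^2$, $m_{2k+1}=0$ is admissible.
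\end{enumerate}
\end{corollary}

\begin{proof}
For an admissible sequence take the seed $g=\varphi_0$ from Theorem~\ref{thm:T}. The density $|\hat g|^2/(2\pi)$ has moments $m_k$. Its characteristic function is $\chi(t)=\int g(x+t)\overline{g(x)}\dd x$, which is supported in $[-30\kappa,30\kappa]$. This proves existence in both parts.

Now let $\chi$ be as in (i), with support in $[-L,L]$. By a theorem of Boas \& Kac (1945), a continuous positive definite function with this support is the autocorrelation of some $g\in\LL$ supported in $[-L/2,L/2]$. As $\chi$ is smooth, the density $|\hat g|^2/(2\pi)$ has finite moments, equal to $m_k$. So $g$ is smooth and $\cL$ is positive definite. The functions $\ii^np_n(-\ii\,\mathrm d/\mathrm dx)g$ form a realisation, whence $\kappa\leq L$. For necessity in (ii), apply (i) to the real part of the autocorrelation of $g$.
\end{proof}

\subsection{From recurrence coefficients to length}

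Carleman's condition states that $\sigma=\sum_{n=0}^\infty1/b_n$ is finite for every indeterminate moment problem. Berezanskii proved a converse for log-concave $b_n$ and bounded $c_n$ (see Akhiezer 1965). In our setting $\sigma$ has a geometric meaning.

\begin{theorem}\label{thm:carleman}
\begin{enumerate}
\item[(i)] For all coefficients, $L_\infty\geq\sigma$.
\item[(ii)] If $c_n\equiv0$ and $b_{n-1}b_{n+1}\leq b_n^2$ for all $n\geq1$, then $L_\infty\leq C\sigma$, where $C$ depends only on $b_1/b_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a scalar realisation on $(0,L)$. For $\xi\in\RR$ let
\[
  w_\xi(x)=-\frac12\int_0^L\operatorname{sgn}(x-s)\,\ee^{-\ii\xi(x-s)}\overline{\varphi_0(s)}\dd s ,
\]
so that $w_\xi'+\ii\xi w_\xi=-\overline{\varphi_0}$. Put $y_n=\hat\varphi_n(\xi)$ and $z_n=\int_0^L\varphi_nw_\xi\dd x$. Integrating \eqref{eq:T} against $w_\xi$ gives
\[
  -b_{n-1}z_{n-1}+\ii c_nz_n+b_nz_{n+1}=\ii\xi z_n+\delta_{n,0},
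\]
and $y_n$ obeys the same recurrence without the last term. It follows that $b_n(y_nz_{n+1}-z_ny_{n+1})=(-1)^ny_0$. Divide by $b_n$, take moduli and sum. The Cauchy--Schwarz and Bessel inequalities give
\[
  \sigma\,|\hat\varphi_0(\xi)|\leq2\|y\|\,\|z\|\leq2\sqrt L\,\|w_\xi\|_{\LL(0,L)} .
\]
By Plancherel's theorem, $\int|w_\xi(x)|^2\dd\xi=\pi/2$ for each $x$. Squaring and integrating in $\xi$, we obtain $2\pi\sigma^2\leq2\pi L^2$.

(ii) Assume that $\sigma<\infty$, and write $K_N=\sum_{j=0}^Np_j^2$ and $\eta_j=b_j(p_j^2+p_{j+1}^2)$. We first show that
\begin{equation}\label{eq:tau}
  \kappa_N\leq2\sup_{\xi\in\RR}\frac{K_N(\xi)}{\eta_N(\xi)} .
\end{equation}
The polynomial $E=p_{N+1}+\ii p_N$ has its zeros in the lower half-plane, and $\im(E'/E)=-K_N/\eta_N$ on $\RR$ by the Christoffel--Darboux formula. For $0<t<\pi$, the quadrature on the zeros of $p_{N+1}\sin t-p_N\cos t$ with weights $1/K_N$ represents $\cL$ up to degree $2N$ (Akhiezer 1965, Chapter~1). At these zeros $\arg E=t$ modulo $\pi$. Averaging over $t$ therefore shows that $\mathrm d\xi/(\pi\eta_N)$ also represents $\cL$ up to degree $2N$.

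If $\deg f\leq N$, then $h=f/E$ lies in the Hardy space of the upper half-plane, so $\int\im(h'\bar h)\dd\xi\geq0$. By \eqref{eq:X} this reads
\[
  \langle Xf,f\rangle=-\int\frac{\im(f'\bar f)}{\pi\eta_N}\dd\xi\leq\int\frac{K_N}{\eta_N}\,\frac{|f|^2}{\pi\eta_N}\dd\xi .
\]
Applying this also to $\bar f$ proves \eqref{eq:tau}.

It remains to show that $K_N(\xi)\leq C\sigma\eta_N(\xi)$, and by symmetry we may take $\xi\geq0$. The ratios $\rho_j=b_{j-1}/b_j$ are nondecreasing, and they are less than $1$ because $\sigma<\infty$. Write $\rho=\rho_1$; below, $C$ denotes constants depending only on $\rho$. Log-concavity gives $b_{j+i}\leq b_j\rho_j^{-i}$ for $j\geq1$, and summing a geometric series yields
\begin{equation}\label{eq:gap}
  b_j-b_{j-1}\geq1/\sigma .
\end{equation}
This is also clear for $j=0$. Let $m\leq N$ be the least index with $\rho b_m\geq\xi$, or $m=N$ if there is none.

{\em Indices $j\geq m$.} For $m<j\leq N$ put $t_j=\xi/b_j\leq\rho$. The form $Q_j(u,v)=\rho_ju^2-t_juv+v^2$ lies between $\frac\rho2(u^2+v^2)$ and $2(u^2+v^2)$. By \eqref{eq:rec},
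\[
  q_j:=b_jQ_j(p_j,p_{j+1})=b_{j-1}Q_j(p_{j-1},p_j),
\]
so $q_j$ is comparable with both $\eta_j$ and $\eta_{j-1}$. Comparing $Q_{j+1}$ with $Q_j$ at $(p_j,p_{j+1})$, we obtain
\[
  |\log(q_{j+1}/q_j)|\leq\frac2\rho\,(\rho_{j+1}-\rho_j+t_j-t_{j+1}).
\]
These bounds sum to at most $4/\rho$. Thus $\eta_j\leq C\eta_N$ for $m\leq j\leq N$, and
\[
  \sum_{j=m}^Np_j^2\leq\sum_{j=m}^N\frac{\eta_j}{b_j}\leq C\sigma\eta_N .
\]

{\em Indices $j<m$.} We may assume that $m\geq1$, in which case $b_m\leq b_{m-1}/\rho<\xi/\rho^2$. Let $l\leq m$ be the least index with $3b_l>\xi$, or $l=m$ if there is none. Induction in \eqref{eq:rec} gives $p_{j+1}\geq2p_j>0$ for $j<l$, whence $\sum_{j<l}p_j^2\leq p_l^2$. If $l=m$ we are done. Otherwise $\xi<3b_m$ and $b_m<3b_l/\rho^2$. We use the identity (Dombrowski \& Nevai 1986), which follows from \eqref{eq:rec} by induction,
\[
  \sum_{j=0}^m(b_j^2-b_{j-1}^2)p_j^2=b_m\eta_m-\xi b_mp_mp_{m+1}.
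\]
Its right-hand side is at most $\frac52b_m\eta_m$. All coefficients on the left are positive, and by \eqref{eq:gap} those with $j\geq l$ are at least $b_l/\sigma$. Hence $\sum_{j=l}^mp_j^2\leq C\sigma\eta_m\leq C\sigma\eta_N$.

Altogether $K_N\leq C\sigma\eta_N$. The claim follows from \eqref{eq:tau} and Theorem~\ref{thm:T}.
\end{proof}

\subsection{Twisted periodic boundary conditions}

The same quantity gives a sufficient length for periodic boxes, this time with a sharp constant.

\begin{proposition}
Let $1\leq N<\infty$, $L>\pi\kappa_N$ and $\vartheta\in\RR$. There are smooth functions $\varphi_0,\ldots,\varphi_N$, orthonormal in $\LL(0,L)$, that obey $\varphi_n(x+L)=\ee^{\ii\vartheta L}\varphi_n(x)$ and satisfy \eqref{eq:T} for $n<N$. The statement fails if $\pi$ is replaced by a smaller number.
\end{proposition}

\begin{proof}
Put $h=2\pi/L<2/\kappa_N$ and $\Lambda=\vartheta+h\mathbb{Z}$. Let $q=\prod_j(\xi-x_j)$ have real zeros and degree at most $N$. Then
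\[
  \Psi(t)=\|q(\,\cdot+\ii t)\|^2=\cL\Big[\prod_j\big((\xi-x_j)^2+t^2\big)\Big]=\sum_k\alpha_kt^{2k},
\]
with $\alpha_0>0$ and $\alpha_k\geq0$. By \eqref{eq:X}, $\Psi'\leq\kappa_N\Psi$. At $t=1/\kappa_N$ this says that $\sum_{k\geq1}(2k-1)\alpha_k\kappa_N^{-2k}\leq\alpha_0$. Consequently
\begin{equation}\label{eq:lattice}
  \cL\Big[\prod_j\big((\xi-x_j)^2-\tfrac14h^2\big)\Big]=\sum_k\alpha_k\big(-\tfrac14h^2\big)^k>0 .
\end{equation}

Let $R\neq0$ be a real polynomial of degree at most $2N$ that is nonnegative on $\Lambda$. It is not negative throughout any interval longer than $h$. Pairing consecutive real zeros, and conjugate complex ones, we can write $R$ as a positive multiple of $\prod_j((\xi-x_j)^2+s_j)$ with $s_j\geq-\frac14h^2$. This is a nonnegative combination of products of the form \eqref{eq:lattice}, so $\cL[R]>0$.

By the separating hyperplane theorem, $\cL$ agrees up to degree $2N$ with a finite sum $\sum_kw_k\delta_{\xi_k}$, where $w_k>0$ and the $\xi_k\in\Lambda$ are distinct. As in Iserles \& Webb (2026, Subsection~2.4), the required functions are
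\[
  \varphi_n(x)=\frac{\ii^n}{\sqrt L}\sum_k\sqrt{w_k}\,p_n(\xi_k)\,\ee^{\ii\xi_kx}.
\]
For sharpness take $N=1$ and $\vartheta=c_0+\pi/L$. Then $b_0=\|\varphi_0'-\ii c_0\varphi_0\|\geq\pi/L$, so $L\geq\pi\kappa_1$.
\end{proof}

\subsection{Examples}

\subsubsection{Example 1: Free-space systems in a box}

Hermite functions have $b_n=\sqrt{(n+1)/2}$ and $c_n=0$, and here $p_n'=2b_{n-1}p_{n-1}$. Thus $\kappa_N$ is twice the largest zero of $p_{N+1}$, and $\kappa_N\sim2\sqrt{2N}$.

Malmquist--Takenaka functions of nonnegative index have $b_n=n+1$ and $c_n=2n+1$. The $p_n$ are Laguerre polynomials up to sign, and the same sign changes turn $\Omega_{m,n}$ into $\operatorname{sgn}(n-m)$. Hence $\kappa_N=\cot\frac{\pi}{2N+2}\sim2N/\pi$.

By Theorem~\ref{thm:T}, the first $N$ relations \eqref{eq:T} can be reproduced in Dirichlet boxes of length comparable to $\sqrt N$ and $N$ respectively, and these orders cannot be lowered. The matrices $\langle\varphi_m',\varphi_n\rangle$ and $\langle\varphi_m',\varphi_n'\rangle$, $m,n<N$, are then the same in the box as on the line. In particular, the two Galerkin discretisations of the free Schr\"odinger equation are the same system of ODEs.

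\subsubsection{Example 2: Power growth}

Let $c_n=0$ and $b_n=(n+1)^\alpha$ with $\alpha>0$. By Theorem~\ref{thm:carleman}, these coefficients come from a compactly supported seed if and only if $\alpha>1$. Iserles \& Webb (2026) observed roughly quadratic growth for the seed $\exp(-1/(1-x^2))$. We see that every superlinear power is attained exactly by some bump function.

\subsubsection{Example 3: The lognormal distribution}

Let $m_k=\ee^{k^2/2}$, the moments that lead to Stieltjes--Wigert polynomials. The normalised monomials $u_k=\ee^{-k^2}\xi^k$ have Gram matrix $\langle u_j,u_k\rangle=\ee^{-(j-k)^2/2}$. This Toeplitz matrix has a continuous symbol, which is strictly positive by Poisson summation, so the $u_k$ form a Riesz sequence. Since $u_k'=k\ee^{1-2k}u_{k-1}$, differentiation is bounded and $\kappa<\infty$. By Corollary~\ref{cor:moments}, the lognormal distribution shares all its moments with a distribution on $\RR$ whose characteristic function has compact support.

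\subsubsection{Example 4: Indeterminacy is not enough}

Comparison of leading coefficients gives $\Omega_{n+1,n}=(n+1)/b_n$. Take $c_n=0$ and $b_n=(l_nl_{n+1})^{-1/2}$, where $l_n=2^{-j}$ if $n\in\{4^j,4^j+1\}$ for some $j\geq1$, and $l_n=2^{-n}$ otherwise. Every solution of $b_ny_{n+1}+b_{n-1}y_{n-1}=0$, $n\geq1$, satisfies $|y_n|^2=O(l_n)$ and is therefore square-summable. Hence the moment problem is indeterminate, and also $\sigma<\infty$. However, $b_n=\sqrt n$ for $n=4^j$, so $\kappa=\infty$ and no bounded interval carries a realisation.

\section{Conclusion}

Among skew-Hermitian matrices with square-summable columns, those that come from orthonormal systems with zero Dirichlet conditions on a bounded interval are exactly those for which $\cD X-X\cD\geq I$ has a bounded Hermitian solution. The system can be taken scalar when the off-diagonal rank is finite. For T-systems the condition is the boundedness of $\Omega$, and it provides the passage from Jacobi matrices back to compactly supported seeds.

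Two questions remain. We do not know the best constant in Theorem~\ref{thm:T}, which lies between $\pi$ and $30$. We also do not have a comparably explicit test for the existence of a {\em complete\/} realisation when the matrix is not tridiagonal.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Akhiezer, N.~I. (1965), {\em The Classical Moment Problem and Some Related Questions in Analysis}, Oliver \& Boyd, Edinburgh.
\item Boas, R.~P. \& Kac, M. (1945), `Inequalities for Fourier transforms of positive functions', {\em Duke Math.\ J.} {\bf 12}, 189--206.
\item Dombrowski, J. \& Nevai, P. (1986), `Orthogonal polynomials, measures and recurrence relations', {\em SIAM J.\ Math.\ Anal.} {\bf 17}, 752--759.
\item Fricain, E., Hartmann, A. \& Ross, W.~T. (2018), `Multipliers between model spaces', {\em Studia Math.} {\bf 240}, 177--191; arXiv:1605.07418.
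\item Garcia, S.~R., Martin, R.~T.~W. \& Ross, W.~T. (2016), `Partial orders on partial isometries', {\em J.\ Operator Theory\/} {\bf 75}, 409--442.
\item H\"ormander, L. (1990), {\em The Analysis of Linear Partial Differential Operators I}, 2nd edn, Springer, Berlin.
\item Iserles, A. (2023), `Orthogonal systems for time-dependent spectral methods', arXiv:2302.04217.
\item Iserles, A. \& Webb, M. (2019), `Orthogonal systems with a skew-symmetric differentiation matrix', {\em Found.\ Comput.\ Math.} {\bf 19}, 1191--1221.
\item Iserles, A. \& Webb, M. (2026), `T-systems: a theory of orthonormal functions with a tridiagonal differentiation matrix', arXiv:2603.11628.
\item J{\o}rgensen, P.~E.~T. \& Muhly, P.~S. (1980), `Selfadjoint extensions satisfying the Weyl operator commutation relations', {\em J.\ Analyse Math.} {\bf 37}, 46--99.
\item Kato, T. (1968), `Smooth operators and commutators', {\em Studia Math.} {\bf 31}, 535--546.
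\item Lax, P.~D. (1959), `Translation invariant spaces', {\em Acta Math.} {\bf 101}, 163--178.
\item Lax, P.~D. \& Phillips, R.~S. (1967), {\em Scattering Theory}, Academic Press, New York.
\item Martin, R.~T.~W. \& Kempf, A. (2009), `Quantum uncertainty and the spectra of symmetric operators', {\em Acta Appl.\ Math.} {\bf 106}, 349--358; arXiv:1508.05735.
\item Russell, D.~L. (1978), `Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions', {\em SIAM Rev.} {\bf 20}, 639--739.
\end{list}

\end{document}
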